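# Online Robust Reinforcement Learning against an Adaptive Nature Reduces to Ordinary Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust Markov decision process promises a return that no admissible perturbation of the dynamics can take away. An agent that does not know the model must learn to collect this return while the perturbations act. Nature may change the transitions at every step, in response to the whole history, and its choices are never observed. Explicit regret bounds for this problem have so far been limited to tabular models.

We prove that, for every finite class $\mathcal M$ of rectangular robust MDPs, an adaptive nature is no harder to learn against than a fixed one. Up to a factor $\tilde O(H\sqrt{\log|\mathcal M|})$, one algorithm matches any regret rate of order at least $\sqrt K$ that is attainable on all lists of ordinary MDPs with one member from each uncertainty set. A parallel result holds for every learning task. We also obtain $\sqrt K$ regret from realizability of the robust value function alone, without Bellman completeness or a dual class. Around a low-rank nominal model, this bound is polynomial in all parameters for $\chi^2$ balls of every radius. For total variation balls, polynomial $\sqrt K$ bounds stop at radius exactly $1/A$, where $A$ is the number of actions.

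## 1 Introduction

Distributionally robust reinforcement learning (DR-RL) evaluates a policy under the worst dynamics in an uncertainty set. A basic theorem of the subject concerns planning: when the set is rectangular, a nature that reacts to the history is no stronger than one that fixes a Markov kernel [14, 24]. This is what makes robust dynamic programming possible.

Ghosh, Atia and Wang [10] ask whether purely online DR-RL can be sample-efficient in large state spaces. They collect data under the nominal kernel. That protocol has an obstruction even in small problems, because the worst case can lead to states that the nominal kernel rarely or never visits. Regret can then be linear for total variation sets [20], and learning can be exponentially hard for KL and $\chi^2$ sets [12].

We study the other standard protocol [1, 18, 23], in which the perturbations act during learning and the agent must earn the robust value. States that nature never shows are then harmless. However, the data no longer come from any single MDP, so there is no fixed Bellman operator to fit. Nature can also be generous to a wrong hypothesis to keep it alive. Even in the tabular case, obtaining $\sqrt K$ regret took several years [1, 19, 23]. This leads to the following question:

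> *Which large robust MDPs can be learned online against an adaptive, unobserved nature?*

We show that they are exactly those that can be learned against a fixed nature, up to factors polynomial in $H$ and $\log|\mathcal M|$. Our contributions are as follows.

**A reduction to ordinary RL.** Choose one kernel from each candidate uncertainty set and give the list to the learner. We prove that the hardest such ordinary RL problem controls the regret against an adaptive nature (Theorem 1). It also controls the sample complexity of every other task (Theorem 2). Beyond convexity and rectangularity, no structure is assumed.

**An information-priced robust Bellman operator.** In our backup, each hypothesis chooses its worst transition but pays for the information this reveals about its identity. The resulting Markov forecast can be used for planning although the real process is not Markov.

**General function approximation under realizability alone.** We obtain $\sqrt K$ regret for coverable model classes (Theorem 3). When the transitions are nearly dominated by an unknown measure, a class containing the robust optimal policy and value suffices (Theorem 4). This covers $\phi$-divergence balls around low-rank MDPs, and low-rank Markov games with a hidden opponent.

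**Thresholds for $\phi$-divergences.** Around low-rank models, the cost of radius $\sigma$ is governed by $A\sigma$. It is polynomial for $\chi^2$, exponential for KL, and has a sharp threshold at $A\sigma=1$ for total variation (Corollary 1 and Proposition 1).

## 2 Related Work

**Online DR-RL with nominal data.** Positive results assume vanishing minimal values [20] or bounded visitation ratios [12]. The bound stated in [10] uses a robust Bellman–Eluder dimension, completeness and a dual class. Its proof derives a telescoping identity under the worst-case kernel and then evaluates it under the nominal kernel. We do not see how to justify that step, and we use no result of [10].

**Learning against an unobserved adversary.** Lim, Xu and Mannor [18] treat known uncertainty sets. For unknown tabular Markov games, Tian et al. [23] obtain $K^{2/3}$ regret. Tabular $\sqrt K$ bounds are due to Appel and Kosoy [1] for $(s,a)$-rectangular sets and to Liu et al. [19] for Markov games. Function approximation results for games, such as [17], observe the opponent's actions.

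**General decision making.** The decision-estimation coefficient (DEC) [8] has been extended to adversarial [9] and set-valued [1, 5] models. Applied to RL, these coefficients involve mixtures of MDPs or arbitrary reference laws on trajectories. Such laws need not be Markov, so guarantees based on the Bellman–Eluder dimension [16] or coverability [25] do not directly bound them.

**Connections and distinctions.** Our planning step is a DEC-style trade-off, with optimistic weights as in [26]. From Appel and Kosoy [1] we take the idea of a forecast that stays close to the true set and does not overpredict reward. The main new step is to produce, for an arbitrary class, such a forecast that is itself an MDP. Our conclusion resembles least favorable pairs in robust testing [13] and the equivalence of adaptive and oblivious sample corruption [4].

## 3 Preliminaries and Problem Formulation

### 3.1 Robust Markov Decision Processes

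The state and action sets $\mathcal S,\mathcal A$ have finite sizes $S,A$. Episodes have $H$ steps and start at $s_1$. Rewards $r_h(s,a)\in[0,1]$ are known. Unknown rewards with finitely many values can be recorded in the next state and paid one step later.

A *model* $M$ assigns to each $(h,s)$ a nonempty compact convex set $\mathcal U_h^M(s)\subseteq\Delta(\mathcal S)^{\mathcal A}$. An element $p=(p_a)_a$ gives a next-state law for each action. For a Markov kernel $P$, we write $P\in M$ if $P_h(\cdot|s,\cdot)\in\mathcal U^M_h(s)$ for all $h,s$.

This is $s$-rectangularity. It includes zero-sum Markov games, where $\mathcal U_h^M(s)$ consists of the laws induced by the opponent's mixed actions. It also includes the $(s,a)$-rectangular balls
$$\{p: D_\phi(p_a,P_h^\star(\cdot|s,a))\le\sigma\ \text{ for all }a\},\qquad D_\phi(p,q)=\sum_{s'} q(s')\,\phi\big(p(s')/q(s')\big).$$
We normalize $\phi$ to be convex and nonnegative with $\phi(1)=0$, and write $\phi'$ for its right derivative. A term with $q(s')=0$ equals $p(s')\phi'(\infty)$. Total variation (TV), $\chi^2$ and KL correspond to $(t-1)_+$, $(t-1)^2$ and $t\log t-t+1$.

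### 3.2 Policy and Robust Value

Let $G=\sum_h r_h(s_h,a_h)$ and $J(\pi,P)=\mathbb E^{\pi,P}G$. The robust value of $M$ is
$$v_M=\max_\pi\min_{P\in M}J(\pi,P),$$
where $\pi$ ranges over randomized Markov policies. With $d_h^{\pi,P}$ the law of $(s_h,a_h)$, the *coverability* [25] of a kernel is
$$\mathrm{Cov}(P)=\max_h\sum_{s,a}\max_\pi d_h^{\pi,P}(s,a).$$

### 3.3 Online Robust RL

The learner knows a finite class $\mathcal M$ containing the true model $M^\star$. Put $L=1+\log(|\mathcal M|+1)$.

At each step, nature chooses $q\in\mathcal U_h^{M^\star}(s_h)$, knowing the learner's algorithm and the whole history. Simultaneously the learner draws $a_h$ from a distribution determined by the observed history. Then $s_{h+1}\sim q_{a_h}$. The learner never sees $q$. With $G_k$ the return of episode $k$, define
$$\mathrm{Regret}(K)=\sup_{\tau\le K}\ \mathbb E\sum_{k=1}^{\tau}(v_{M^\star}-G_k),$$
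where $\tau$ ranges over stopping times of the observed episodes. The guarantee therefore holds throughout learning. Let $\mathfrak R^{\rm ad}(K)$ be the minimax regret over models and natures.

A *selection* is a list $(\bar P^M)_{M\in\mathcal M}$ with $\bar P^M\in M$. In the *fixed problem* for a selection, the learner is told the list and nature always uses $\bar P^{M^\star}$. Let $\mathfrak R^{\rm fix}(K)$ be the supremum over selections of the minimax regret of this problem.

Clearly $\mathfrak R^{\rm fix}\le\mathfrak R^{\rm ad}$. Moreover, $v_M\le\max_\pi J(\pi,\bar P^M)$, and ordinary regret has increments of nonnegative conditional mean. So any bound on ordinary expected regret for all these lists also bounds $\mathfrak R^{\rm fix}$.

## 4 Information-Priced Robust Bellman Operator

**Distance from a forecast to a model.** We use the triangular discrimination
$$T(p,q)=\frac12\sum_{s'}\frac{(p(s')-q(s'))^2}{p(s')+q(s')}\in[0,1].$$
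Fix a Markov kernel $\hat P$, called the forecast. For a kernel $P$, define the trajectory function
$$Z(P)=\sum_h T\big(P_h(\cdot|s_h,a_h),\hat P_h(\cdot|s_h,a_h)\big)\in[0,H].$$
For a Markov policy $\pi$, a distribution $\nu$ on $\mathcal M$ and $\gamma>0$, set
$$\mathcal E^M(\pi,\hat P)=\min_{P\in M}\mathbb E^{\pi,\hat P}Z(P),\qquad B_\gamma(\hat P,\nu)=\max_\pi\big\{J(\pi,\hat P)+\gamma\,\mathbb E_{M\sim\nu}\mathcal E^M(\pi,\hat P)\big\}.$$
By rectangularity, $\mathcal E^M$ is the expected sum of the local terms
$$e_h^M(s,x,\hat p)=\min_{p\in\mathcal U_h^M(s)}\sum_a x(a)T(p_a,\hat p_a),$$
evaluated at $x=\pi_h(\cdot|s)$ and $\hat p=\hat P_h(\cdot|s,\cdot)$. Thus $B_\gamma$ is an optimal value with an exploration bonus.

**Lemma 1 (Least favorable selection).** *For all $\hat P,\nu,\gamma$ there is a selection such that every policy $\pi$, even a history-dependent one, satisfies*
$$\mathbb E^{\pi,\hat P}\big[G+\gamma\,\mathbb E_{M\sim\nu}Z(\bar P^M)\big]\le B_\gamma(\hat P,\nu).$$

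**The backup.** Let $\mathcal M_0$ be $\mathcal M$ together with a dummy model whose only kernel is uniform. Fix a strictly positive distribution $w$ on $\mathcal M_0$ and a distribution $\nu$ on $\mathcal M$. Put $\kappa=16\gamma H$.

Start from $W^M_{H+1}=B_{H+1}=0$. For $h=H,\dots,1$ and each $s$, choose $x\in\Delta(\mathcal A)$ and $p^M\in\mathcal U_h^M(s)$ for $M\in\mathcal M_0$. Write $\hat p=\sum_Mw(M)p^M$. We require that
$$(p^M)_M\ \text{ minimizes }\ \sum_a x(a)\sum_M w(M)\Big[\langle p_a^M,W^M_{h+1}\rangle+\kappa\,\mathrm{KL}(p_a^M\|\hat p_a)\Big],\tag{1}$$
$$x\ \text{ maximizes }\ \sum_a x(a)\big[r_h(s,a)+\langle\hat p_a,B_{h+1}\rangle\big]+\gamma\,\mathbb E_{M\sim\nu}\,e^M_h(s,x,\hat p).\tag{2}$$
In (1), $\hat p$ varies with $(p^M)_M$. The averaged KL term is then the mutual information between $M\sim w$ and the next state.

Both objectives are continuous, (1) is convex in $(p^M)_M$, and (2) is concave in $x$. A solution therefore exists, as an equilibrium of a concave game on compact convex sets [22]. For $(s,a)$-rectangular sets, (1) is one convex program per action and (2) is a greedy choice.

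Record $\pi_h(\cdot|s)=x$, $\hat P_h(\cdot|s,\cdot)=\hat p$ and $P_h^M(\cdot|s,\cdot)=p^M$. Let $B_h(s)$ be the value in (2), and set
$$W_h^M(s)=\sum_a x(a)\Big[r_h(s,a)+\langle p_a^M,W_{h+1}^M\rangle+\kappa\,\mathrm{KL}(p^M_a\|\hat p_a)\Big].\tag{3}$$
The dummy model gives $\hat P$ full support. Condition (2) is the Bellman equation for $B_\gamma(\hat P,\nu)$, so $\pi$ attains that maximum.

For an observed trajectory, let
$$\Lambda^M=\prod_{h=1}^H\left(\frac{P^M_h(s_{h+1}|s_h,a_h)}{\hat P_h(s_{h+1}|s_h,a_h)}\right)^{1/H}.$$

**Lemma 2 (One-episode guarantee).** *Suppose returns lie in $[0,b]$. If $\pi$ is executed against any adaptive nature that stays in the sets of $M$, then*
$$\mathbb E\big[G+\kappa H\log\Lambda^M\big]\ \ge\ J(\pi,\hat P)+2\gamma\,\mathcal E^M(\pi,\hat P)-\frac{b^2}{8\gamma H}.$$

The left side concerns the real episode, while the right side is computed entirely inside $\hat P$. Nature can withhold the forecast reward, or steer away from states where the forecast is wrong. In either case it supplies evidence for the true model.

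## 5 Information-Priced Robust Value Iteration (IRVI)

> **Algorithm 1: IRVI.** Input: $\mathcal M,\gamma,K$. Let $w_1$ and $\nu_1$ be uniform. For $k=1,\dots,K$:
>
> 1. Run the backup (1)–(3) with $w_k,\nu_k$ to obtain $\pi^k$, $\hat P^k$ and the kernels $P^M$. Put $\mathcal E_k^M=\mathcal E^M(\pi^k,\hat P^k)$.
> 2. Set the scores $v_k(M)=v_M$.
> 3. Execute $\pi^k$ and compute the ratios $\Lambda_k^M$.
> 4. Update
> $$w_{k+1}(M)\propto w_k(M)\Big(\Lambda_k^M+\frac1K\Big),\qquad \nu_{k+1}(M)\propto\nu_k(M)\exp\Big(\frac{v_k(M)-2\gamma\mathcal E_k^M}{4\gamma H}\Big).$$

**Algorithmic novelties.** The weights $w$ score hypotheses on real trajectories, and the weights $\nu$ score them inside the forecast. Lemma 2 connects the two. IRVI never estimates the kernel that nature actually used. Its running time grows with $S$ and $|\mathcal M|$, so our guarantees are statistical.

## 6 Theoretical Guarantees

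Throughout, $c$ denotes an absolute constant.

**Theorem 1 (Adaptive and fixed natures).** *For any finite class $\mathcal M$, let*
$$R=H+\max_{1\le n\le K}\frac{\mathfrak R^{\rm fix}(n)}{\sqrt n}.$$
*Then*
$$\mathfrak R^{\rm fix}(K)\ \le\ \mathfrak R^{\rm ad}(K)\ \le\ c\,RH\sqrt{KL\log(2K)}.$$
*IRVI with $\gamma=(R/H)\sqrt{K\log(2K)/L}$ attains the upper bound.*

In particular, suppose $\mathfrak R^{\rm fix}(n)\le R_0n^\beta$ for all $n\le K$, with $\beta\ge1/2$. Then $\mathfrak R^{\rm ad}(K)=\tilde O\big((R_0+H)H\sqrt L\,K^\beta\big)$, with the same exponent.

Next, a *task* specifies a set $\mathcal Y_M$ of correct answers for each model. Examples are finding an $\varepsilon$-optimal robust policy, evaluating a policy, and testing a property of the model.

**Theorem 2 (Every task).** *Suppose that, for every selection, some learner solves a task in the fixed problem with $n$ episodes and error probability at most $\delta$. Then one learner solves it against every adaptive nature with error probability at most $3\delta$, using at most $c(n+1/\delta)H^2L/\delta$ episodes.*

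For coverable classes we obtain an explicit bound.

**Theorem 3 (Coverability).** *If $\mathrm{Cov}(P)\le C$ for all $M\in\mathcal M$ and $P\in M$, then IRVI with $\gamma=\sqrt{HCK/L}$ satisfies*
$$\mathrm{Regret}(K)\le33\sqrt{H^5CKL}.$$

The covering distribution may differ from one kernel to the next.

We now drop the model class. A *certificate* is a pair $f=(\pi^f,V^f)$ of a Markov policy and value functions with $V^f_{H+1}=0$. It is *valid* if, for all $h,s$ and $p\in\mathcal U_h^{M^\star}(s)$,
$$V_h^f(s)\le\sum_a\pi_h^f(a|s)\big[r_h(s,a)+\langle p_a,V^f_{h+1}\rangle\big].\tag{4}$$
The optimal policy and value given by robust dynamic programming form a valid certificate with $V_1^f(s_1)=v_{M^\star}$. For $(s,a)$-rectangular sets, both are determined by the robust optimal $Q$-function.

**Assumption 1 (Approximate domination).** For a known $C_1\ge1$, there are unknown $\mu_h\in\Delta(\mathcal S)$ such that
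$$\|(p_a-C_1\mu_h)_+\|_1\le\frac1{4A}\qquad\text{for all } h,s,a \text{ and } p\in\mathcal U_h^{M^\star}(s).$$

With zero on the right, this is pushforward coverability, which [21] uses together with resets.

**Theorem 4 (Realizability alone).** *Let $\mathcal F$ be a finite class of certificates and $\iota=\log(2SAHK)$. Under Assumption 1, a learner given $\mathcal F$ and $C_1$, but no model class, guarantees for every valid $f\in\mathcal F$ and every adaptive nature that*
$$\sup_{\tau\le K}\mathbb E\sum_{k\le\tau}\big(V_1^f(s_1)-G_k\big)\le c\sqrt{H^5AC_1K\big(\log|\mathcal F|+HAC_1\iota^2\big)}.$$

A kernel has *rank* at most $d$ if, at each step, its next-state laws span a space of dimension at most $d$. No features need be known.

**Corollary 1 (TV, $\chi^2$, KL).** *Consider balls of radius $\sigma>0$ around nominal kernels of rank at most $d$. Theorem 3 applies with $C=dA\Gamma$, and Theorem 4 applies with $C_1=d\lambda$, where:*

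| Divergence | $\Gamma$ | $\lambda$ |
|---|---|---|
| $\chi^2$ | $2(1+A\sigma)$ | $1+2A\sigma$ |
| KL | $2e^{2A\sigma}$ | $e^{4A\sigma}$ |
| TV | $\sum_{j=0}^{H-1}(A\sigma)^j$ | $1$, if $\sigma\le1/(4A)$ |

*For Markov games of rank at most $d$ with hidden opponent actions, the theorems apply with $C=dA$ and $C_1=d$.*

The exponential entries cannot be made polynomial.

**Proposition 1 (Lower bound).** *Let $A\ge2$ and $H\ge3$. For TV, let $\alpha=\sigma\in(0,1/2]$. For KL, let $\alpha\in(0,1)$ satisfy $\alpha(H-1)\log A\le\sigma$. There is a class of $A^{H-1}$ balls around kernels of rank at most 3 such that, for $K=\lfloor(A/\alpha)^{H-1}/4\rfloor$,*
$$\mathfrak R^{\rm fix}(K)\ge\sqrt{(A\alpha)^{H-1}K/32}.$$

For TV, the coefficient of $\sqrt K$ is thus polynomial when $\sigma\le1/A$. For $1/A<\sigma\le1/2$, its worst case is $(A\sigma)^{H/2}$ up to polynomial factors. For KL with $A\ge3$, taking $\alpha=e/A$ and the largest admissible $H$ gives a coefficient $\exp(\Omega(A\sigma/\log A))$.

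**Remark 1 (Robust policies).** In IRVI, $\pi^k$ is determined by the history, so nature may answer it with its worst-case kernel. Against that nature, our regret is the expected cumulative robust suboptimality considered in [10]. A uniformly chosen $\pi^k$ is then a near-optimal robust policy.

**Remark 2 (Bellman–Eluder dimension).** For returns in $[0,1]$, GOLF has ordinary regret $\tilde O(H\sqrt{dK\log|\mathcal F\cup\mathcal G|})$ when $\mathcal F$ contains $Q^\star$, $\mathcal G$ contains the backups of $\mathcal F$, and the Bellman–Eluder dimension is $d$ [16]. For a selection, let $\mathcal F_h$ consist of its optimal $Q$-functions and $\mathcal G_h$ of their backups under its kernels. These classes have log-size $O(HL)$. If the dimension is at most $d$ for all selections, Theorem 1 gives regret $\tilde O(H^{7/2}L\sqrt{dK})$.

**Remark 3 (Tabular and linear RMDPs).** If a $Q$-function is within $\varepsilon$ of the robust optimal one, its greedy certificate becomes valid after lowering its step-$h$ values by $2\varepsilon(H+1-h)$. Covering numbers can therefore replace $|\mathcal F|$. In the $d$-rectangular linear RMDPs of [10], joint convexity of $D_\phi$ puts every next-state law in the ball around the nominal law. So Theorem 4 applies with $\log|\mathcal F|=\tilde O(dH)$ and $C_1$ as in Corollary 1.

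For tabular $(s,a)$-rectangular models, take the sets defined by (4) for deterministic policies and values on a grid. Theorem 3 with $C=SA$ and $L=\tilde O(SH)$ gives $\tilde O(H^3S\sqrt{AK})$. This recovers the dependence on $S,A,K$ in [19].

**Remark 4 (Limits of Theorem 1).** Rectangularity cannot be dropped. In the construction of [23, Theorem 1], one policy is optimal for every kernel in a non-rectangular family of small tabular MDPs. Yet switching kernels forces regret $\Omega(\min\{K,\sqrt{2^HK}\})$.

The power of $L$ cannot be lowered either. Let nature choose a context $x\in[2^K]$, and let the action $\mathbf 1\{x\ge\theta\}$ earn 1 for an unknown $\theta$. With i.i.d. contexts, predicting 1 exactly from the smallest positive example upward errs in episode $k$ with probability at most $1/k$. Thus $R=O(1)$ and $L=O(K)$. For uniform $\theta$, adaptive bisection forces regret $K/2$.

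### 6.1 Comparison

The table lists bounds against an adaptive, unobserved nature. It omits logarithmic factors other than class sizes, and powers of $H$, whose conventions differ between papers.

| Setting | Source | Regret |
|---|---|---|
| Tabular games | [23] | $(SA)^{1/3}K^{2/3}$ |
| Tabular, $(s,a)$-rectangular | [1] | $\sqrt{S^3AK}$ |
| Tabular games | [19] | $S\sqrt{AK}$ |
| Any rectangular class | **Theorem 1** | $R\sqrt{K\log\lvert\mathcal M\rvert}$ |
| Coverable class | **Theorem 3** | $\sqrt{CK\log\lvert\mathcal M\rvert}$ |
| Value class only | **Theorem 4** | $\sqrt{AC_1K\log\lvert\mathcal F\rvert}+AC_1\sqrt K$ |

## 7 Conclusion

For rectangular uncertainty, the equivalence of adaptive and fixed natures extends from planning to learning. Guarantees for ordinary RL therefore transfer to online robust RL, and realizability of the robust value suffices around low-rank models. Oracle-efficient implementations and the optimal dependence on $H$ remain open.

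## 8 Appendix

### 8.1 Proof of the Main Results

We write $J_k=J(\pi^k,\hat P^k)$ and $B^k=B_\gamma(\hat P^k,\nu_k)$. By (2),
$$B^k=J_k+\gamma\,\mathbb E_{M\sim\nu_k}\mathcal E_k^M.\tag{5}$$

#### 8.1.1 Proof of Lemma 1

The left side depends on $\pi$ only through its occupancy measure under $\hat P$, and it is linear in that measure. These measures form a compact convex set, and each is realized by a Markov policy. The left side is also continuous and convex in the selection, which ranges over a compact convex set. Its max–min value is $B_\gamma(\hat P,\nu)$. The minimax theorem gives a selection attaining the same min–max value. ∎

#### 8.1.2 Proof of Lemma 2

**Step 1: First-order condition.** Fix $(h,s)$ and freeze $\hat p$. Then $p^M$ minimizes
$$F(p)=\sum_a x(a)\big[\langle p_a,W^M_{h+1}\rangle+\kappa\,\mathrm{KL}(p_a\|\hat p_a)\big]$$
over $\mathcal U_h^M(s)$. Indeed, a better point would lower (1) with $\hat p$ frozen. Resetting $\hat p$ to the new mixture could only lower it further, because the mixture minimizes the average KL divergence.

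For actions with $x(a)>0$, define
$$g_{h,s,a}=W_{h+1}^M+\kappa\log(p^M_a/\hat p_a).$$
Take $q\in\mathcal U_h^M(s)$. The derivative of $F$ at $p^M$ in the direction $q-p^M$ is nonnegative. It would be $-\infty$ if $q_a(s')>0=p_a^M(s')$ for such an action, so this does not occur. We obtain a form of Csiszár's Pythagorean inequality [6]:
$$\sum_a x(a)\,\langle q_a-p_a^M,\ g_{h,s,a}\rangle\ge0.\tag{6}$$
The rest of the proof uses only that nature's choices satisfy (6).

**Step 2: Telescoping.** By (3) and (6), conditionally on the history up to $s_h$,
$$\mathbb E\Big[r_h(s_h,a_h)+W_{h+1}^M(s_{h+1})+\kappa\log\frac{P^M_h(s_{h+1}|s_h,a_h)}{\hat P_h(s_{h+1}|s_h,a_h)}\Big]\ge W_h^M(s_h).$$
Summing over $h$ gives $\mathbb E[G+\kappa H\log\Lambda^M]\ge W_1^M(s_1)$.

**Step 3: Change of measure.** Let $I$ be the KL divergence of the trajectory law of $(\pi,P^M)$ from that of $(\pi,\hat P)$. Let $Z=Z(P^M)$. The chain rule for KL gives $W_1^M(s_1)=J(\pi,P^M)+\kappa I$. Together with $T\le\mathrm{KL}$, it also gives $I\ge\mathbb E^{\pi,P^M}Z$.

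Put $Y=G+4\gamma Z\ge0$. Since $\kappa/2\ge4\gamma$, the Gibbs variational inequality yields
$$W_1^M(s_1)\ge\mathbb E^{\pi,P^M}Y+\frac\kappa2I\ge-\frac\kappa2\log\mathbb E^{\pi,\hat P}e^{-2Y/\kappa}\ge\mathbb E^{\pi,\hat P}\Big[Y-\frac{Y^2}{\kappa}\Big].$$
The last step uses $-\log u\ge1-u$ and $e^{-y}\le1-y+y^2/2$ for $y\ge0$.

Finally, $Y^2\le2b^2+32\gamma^2HZ$, so $Y^2/\kappa\le b^2/(8\gamma H)+2\gamma Z$. The claim follows from $\mathbb E^{\pi,\hat P}Z\ge\mathcal E^M(\pi,\hat P)$. ∎

#### 8.1.3 Proof of Theorem 1

The lower bound was noted in Section 3.3. For the upper bound, fix $\hat P$ and $\nu$, write $B=B_\gamma(\hat P,\nu)$, and take the selection of Lemma 1. We first show that, for $1\le n\le K$,
$$\nu\big(v_M\ge B+110R/\sqrt n\big)\le440R\sqrt n/\gamma.\tag{7}$$
Put $\rho=R\sqrt n\ge H\sqrt n$ and $v=B+110\rho/n$. We may assume $v\le H$, since otherwise the event is empty.

**Step 1: Simulate a learner for the fixed problem.** By the definition of $R$, some learner has $\mathrm{Regret}(n)\le\rho$ for this selection. Run it in $\hat P$, and write $\hat{\mathbb E}$ for the expectation.

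Let $D_k=\sum_{j\le k}(v-G_j)$. Let $\tau$ be the first $k$ with $|D_k|\ge10\rho$, or $n$ if there is none. Then $|D_\tau|\le11\rho$. Define
$$I_M=\hat{\mathbb E}\sum_{k\le\tau}Z_k(\bar P^M),$$
where $Z_k$ is evaluated on episode $k$. Applying Lemma 1 to each episode, conditionally on the earlier ones, gives
$$\gamma\,\mathbb E_{M\sim\nu}I_M+(v-B)\,\hat{\mathbb E}\tau\le\hat{\mathbb E}D_\tau\le11\rho.\tag{8}$$

**Step 2: The simulated learner falls behind.** By (8), $\hat{\mathbb E}\tau\le n/10$. So $\tau<n$ with probability at least $9/10$, and $\hat{\mathbb E}|D_\tau|\ge9\rho$.

Consider the martingale $N_k=\sum_{j\le k}(\hat{\mathbb E}[G_j\mid\text{past}]-G_j)$. Every policy has value at most $B\le v$ in $\hat P$, so $D_k\ge N_k$. Also $\hat{\mathbb E}N_\tau=0$ and $\hat{\mathbb E}|N_\tau|\le H\sqrt n\le\rho$. Hence
$$\hat{\mathbb E}D_\tau=\hat{\mathbb E}|D_\tau|-2\hat{\mathbb E}(D_\tau)_-\ge9\rho-\hat{\mathbb E}|N_\tau|\ge8\rho.$$

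**Step 3: High-value models are far from the forecast.** Suppose $v_M\ge v$. Under $\bar P^M$, the regret guarantee gives $\mathbb E D_\tau\le\rho$. Since $|D_\tau|\le11\rho$, the two laws of the stopped transcript are at total variation distance at least $7/22$. Lemma 6(a) and (c) then give $4I_M\ge(7/22)^2>1/10$. By (8), $\mathbb E_\nu I_M\le11\rho/\gamma$, and Markov's inequality proves (7).

**Step 4: Integrate the tail.** For $110R/\sqrt K\le u\le H$, apply (7) with $n=\lceil(110R/u)^2\rceil\le K$. Since $R\ge u$, we have $\sqrt n\le111R/u$. Therefore $\nu(v_M-B\ge u)\le cR^2/(\gamma u)$, and
$$\mathbb E_\nu v_M-B\le\frac{110R}{\sqrt K}+\frac{cR^2\log(2K)}{\gamma}.$$
This holds for all $\hat P$ and $\nu$. Lemma 3 with $b=H$ gives
$$\mathrm{Regret}(K)\le110R\sqrt K+\frac{cKR^2\log(2K)}\gamma+20\gamma H^2L+\frac{KH}{2\gamma}.$$
Substitute the stated $\gamma$ and use $R\ge H$. ∎

#### 8.1.4 Proof of Theorem 2

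Run IRVI with all rewards replaced by zero, $\gamma=24n+1/\delta$ and $K=\lceil40\gamma H^2L/\delta\rceil$. Define the scores as follows. In episode $k$, take the selection of Lemma 1 for $(\hat P^k,\nu_k)$. Let $y_k$ be the law of the answer produced by its $n$-episode learner when simulated in $\hat P^k$. Set $v_k(M)=1-y_k(\mathcal Y_M)$.

By Lemma 6(b) with $\epsilon=1$, and by Lemma 6(c),
$$v_k(M)\le2\delta+24\,\hat{\mathbb E}\sum_{j\le n}Z_j(\bar P^M).$$
Averaging over $\nu_k$ and applying Lemma 1 gives
$$\mathbb E_{\nu_k}v_k\le2\delta+24nB^k/\gamma\le2\delta+B^k.$$

After $K$ episodes, choose $k$ uniformly and output a sample from $y_k$. By Lemma 3 with $b=1$, the error probability is
$$\frac1K\,\mathbb E\sum_kv_k(M^\star)\le2\delta+\frac{20\gamma H^2L}K+\frac1{2\gamma H}\le3\delta.\qquad∎$$

#### 8.1.5 Proof of Theorem 3

Fix $\hat P,\nu$ and the selection of Lemma 1. Draw $M,M'$ independently from $\nu$. Apply Lemma 4 with $P=\bar P^M$, $P'=\bar P^{M'}$, and $\pi$ a robust optimal policy of $M$. Since $v_M\le J(\pi,\bar P^M)$, Lemmas 4 and 1 give
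$$\mathbb E_\nu v_M\le B_\gamma(\hat P,\nu)+12H^3C/\gamma.$$
Lemma 3 now bounds the regret by $13KH^3C/\gamma+20\gamma H^2L$. For the stated $\gamma$, this equals $33\sqrt{H^5CKL}$. ∎

#### 8.1.6 Proof of Theorem 4

We use one family of models for the certificates and another for the unknown measures $\mu_h$. The second family combines multiplicative weights over states [11] with experts indexed by their few correction times [3].

**Step 1: The models.** For $f\in\mathcal F$, let the model $f$ consist of all $p$ satisfying (4). Discard $f$ if one of these sets is empty. Telescoping (4) shows that the robust value $v_f$ of this model is at least $V_1^f(s_1)$. If $f^\star$ is valid, nature always stays in its sets.

Let $m=\lceil8HAC_1\log S\rceil$. A *script* $z$ is a list of at most $m$ instructions $(k,h,s,a,j)$, with distinct episodes $k$ and with $j\in[S]$. The set $\mathcal Z$ of scripts satisfies $\log|\mathcal Z|\le m\log(1+KHS^2A)$.

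Each script maintains distributions $\hat\mu_h$, initially uniform. In the current episode it acts as the $(s,a)$-rectangular model with sets
$$\mathcal K_h=\big\{p\in\Delta(\mathcal S):\|(p-2C_1\hat\mu_h)_+\|_1\le1/(2A)\big\}.$$
An instruction $(k,h,s,a,j)$ is executed after episode $k$, provided $\pi^k_h(a|s)>0$. It sorts the states by increasing value of the script's function $g_{h,s,a}$ from (6), breaking ties by index. It then doubles $\hat\mu_h$ on the first $j$ states and renormalizes. By Lemma 5, every kernel of every script has coverability at most $4AC_1$.

**Step 2: The algorithm.** Run IRVI on the models $\mathcal F\cup\mathcal Z$, and let $L$ refer to this family. Make one change: keep the second set of weights on pairs $(f,z)$, with score $v_f$ and distance $(\mathcal E^f_k+\mathcal E_k^z)/2$. In the backup, let $\nu_k$ be the average of the two marginals of these weights. Then (5) remains true with the expectation taken over pairs.

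Take the selection of Lemma 1. Apply Lemma 4 with $P=\bar P^f$, $P'=\bar P^z$ and $\pi$ robust optimal for $f$, drawing $f$ and $z$ independently from the two marginals. This gives
$$\mathbb E_f\,v_f-B^k\le48H^3AC_1/\gamma.\tag{9}$$

**Step 3: One script is almost always correct.** We build a script $z^\star$ along the run. Two scripts with the same current $\hat\mu$ have the same $W$ and the same rows at actions with $\pi_h^k(a|s)>0$. This follows by backward induction, because $F$ is strictly convex in those rows. So the backup of $z^\star$ in episode $k$ does not depend on its instructions for episodes $k$ and later.

Call episode $k$ *faulty* if there are $(h,s,a)$ with $\pi_h^k(a|s)>0$ and $q\in\mathcal U_h^{M^\star}(s)$ such that
$$\langle q_a,g\rangle<\langle P_h^{z^\star}(\cdot|s,a),g\rangle,\qquad g=g_{h,s,a}.$$
This is determined before the episode starts. The function $g$ is finite, since $\mathcal K_h$ contains the full-support vector $\hat\mu_h$. By (6), applied one action at a time, the right side equals $\min_{p\in\mathcal K_h}\langle p,g\rangle$.

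Let $E_j$ be the first $j$ states in the order given by $g$. Define a distribution $p^\circ$ by
$$p^\circ(E_j)=\min\{1,\ 2C_1\hat\mu_h(E_j)+1/(2A)\},\qquad j\ge1.$$
It belongs to $\mathcal K_h$. If $q_a(E_j)\le p^\circ(E_j)$ held for all $j$, summation by parts would give $\langle q_a,g\rangle\ge\langle p^\circ,g\rangle$. So in a faulty episode, some $E=E_j$ satisfies
$$2C_1\hat\mu_h(E)+\frac1{2A}<q_a(E)\le C_1\mu_h(E)+\frac1{4A},$$
where the last inequality is Assumption 1.

Append $(k,h,s,a,j)$ to $z^\star$. The update lowers $\mathrm{KL}(\mu_h\|\hat\mu_h)$ by
$$\mu_h(E)\log2-\log(1+\hat\mu_h(E))\ge\tfrac12\mu_h(E)-\hat\mu_h(E)>\frac1{8AC_1}.$$
Initially these $H$ divergences sum to at most $H\log S$. Hence there are at most $m$ faulty episodes, and $z^\star\in\mathcal Z$.

**Step 4: Combine the bounds.** In a non-faulty episode, nature's choices satisfy (6) for $z^\star$, so Lemma 2 applies to it. The bound (10) below holds on every path and for every script. Each faulty episode contributes at least $-\log K$ to its left side. So the sum of $\log\Lambda_k^{z^\star}$ over non-faulty $k\le\tau$ is at most $L+m\log K$. It follows that
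$$\mathbb E\sum_{k\le\tau}\big(J_k+2\gamma\mathcal E_k^{z^\star}-G_k\big)\le16\gamma H^2(L+m\log K)+\frac{KH}{8\gamma}+(H+2\gamma H)\min\{m,K\}.$$

Average this with (11) for $f^\star$. Add the pathwise bound (12) for the pair $(f^\star,z^\star)$, with $2L$ in place of $L$. Then use (5) and (9). With $L'=L+m\log(2K)$, we obtain
$$\mathbb E\sum_{k\le\tau}(v_{f^\star}-G_k)\le c\Big(\frac{KH^3AC_1}\gamma+\gamma H^2L'+H\sqrt{mK}\Big).$$
Choose $\gamma=\sqrt{HAC_1K/L'}$, and note that $m\le cL'$ and $L'\le c(\log|\mathcal F|+HAC_1\iota^2)$. ∎

#### 8.1.7 Proof of Corollary 1

Among the nominal next-state laws at step $h$, choose a basis of maximal volume, that is, a barycentric spanner [2]. By Cramer's rule, every nominal law has coefficients in $[-1,1]$ in this basis. It is therefore at most $d\mu_h$, where $\mu_h$ is the average of the basis vectors.

For $\lambda\ge1$, convexity and nonnegativity give $\phi(t)\ge\phi'(\lambda)(t-\lambda)_+$. So every $p$ in a ball satisfies
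$$\|(p-\lambda d\mu_h)_+\|_1\le\sigma/\phi'(\lambda).$$
Assumption 1 follows when $\phi'(\lambda)\ge4A\sigma$, which gives the last column of the table. Lemma 5 gives
$$\mathrm{Cov}(P)\le dA\lambda\sum_{j=0}^{H-1}\big(A\sigma/\phi'(\lambda)\big)^j.$$
For the column $\Gamma$, take $\lambda=1+A\sigma$, $e^{2A\sigma}$ and $1$, respectively.

In a game of rank at most $d$, every law induced by a mixed action of the opponent is at most $d\mu_h$. So Assumption 1 holds, and Lemma 5 applies with $\theta=0$. ∎

#### 8.1.8 Proof of Proposition 1

We hide a path in a tree, as in lower bounds for misspecified RL [7]. Put $\ell=H-1$. The states are the words over $\mathcal A$ of length less than $\ell$, a sink $\bot$, and a goal. The initial state is the empty word. The only reward is 1, at the goal at step $H$. Rows not specified below go to $\bot$.

For TV, let $\alpha'=2\sigma$. For KL, choose $\alpha'\in(\alpha,1)$ with $\mathrm{KL}(\mathrm{Ber}(\alpha)\|\mathrm{Ber}(\alpha'))=\sigma$. For $z\in\mathcal A^\ell$, define the nominal row at a word $u$ of length $h-1$ and action $a$ as follows.

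- If $ua$ is a prefix of $z$, move to $ua$ with probability $\alpha'$, and otherwise to $\bot$. The word $z$ itself stands for the goal.
- If $ua$ is not a prefix of $z$ and $h<\ell$, move to a uniform word of length $h$ with probability $\alpha$, and otherwise to $\bot$.

Each step has at most three distinct rows. Every kernel in the ball advances along $z$ with probability at least $\alpha$ per step. So the robust value is at least $\alpha^\ell$.

Let $\bar P^z$ move from $(u,a)$ to $ua$ with probability $\alpha$ whenever $h<\ell$ or $ua=z$, and otherwise to $\bot$. On the path, its divergence from the nominal row is $\sigma$. Off the path, it is at most $\alpha$ for TV and at most $\alpha\ell\log A$ for KL. So these kernels form a selection.

Until the goal is first reached, a run under $\bar P^z$ can be coupled with a run under the kernel that has no goal. In that run, the expected number of episodes that complete a word of length $\ell$ is $K\alpha^{\ell-1}$. Hence, for some $z$, the goal is ever reached with probability at most $K\alpha^\ell/A^\ell\le1/4$.

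Every episode has conditional expected return at most $\alpha^\ell$. Since $A^\ell\ge4$, the expected total return for this $z$ is at most
$$\frac{K\alpha^\ell}{A^\ell}(1+K\alpha^\ell)\le\frac{K\alpha^\ell}2.$$
The regret is therefore at least $K\alpha^\ell/2$. The claim follows from $K\ge(A/\alpha)^\ell/8$. ∎

### 8.2 Key Lemmas

**Lemma 3 (Regret decomposition).** *Suppose the returns and the scores $v_k(M)$ lie in $[0,b]$. For every adaptive nature and every stopping time $\tau\le K$, IRVI satisfies*
$$\mathbb E\sum_{k\le\tau}\big(v_k(M^\star)-G_k\big)\le\mathbb E\sum_{k\le\tau}\big(\mathbb E_{\nu_k}v_k-B^k\big)+20\gamma H^2L+\frac{Kb^2}{2\gamma H}.$$

*Proof.* The AM–GM inequality and $\hat P=\sum_Mw_k(M)P^M$ give $\sum_Mw_k(M)\Lambda_k^M\le1$. So each normalizer in the update of $w$ is at most $1+1/K$. Since $w_{t+1}(M)\le1$, on every path,
$$\sum_{k\le t}\log\big(\Lambda_k^M+1/K\big)\le L\qquad\text{for all }M\text{ and }t\le K.\tag{10}$$
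The event $\{k\le\tau\}$ is determined before episode $k$. Summing Lemma 2 and using (10) therefore gives
$$\mathbb E\sum_{k\le\tau}\big(J_k+2\gamma\mathcal E_k^{M^\star}-G_k\big)\le16\gamma H^2L+\frac{Kb^2}{8\gamma H}.\tag{11}$$

The update of $\nu$ is exponential weighting with rate $\eta=1/(4\gamma H)$ and losses $\ell_k(M)=b-v_k(M)+2\gamma\mathcal E_k^M\ge0$. Since $\mathcal E^M_k\le H$,
$$\frac\eta2\,\ell_k(M)^2\le\frac{b^2}{4\gamma H}+\gamma\mathcal E_k^M.$$
Lemma 7 then gives, on every path and for every $M'$,
$$\sum_{k\le\tau}\big(v_k(M')-2\gamma\mathcal E_k^{M'}\big)\le\sum_{k\le\tau}\mathbb E_{M\sim\nu_k}\big[v_k(M)-\gamma\mathcal E_k^M\big]+4\gamma HL+\frac{Kb^2}{4\gamma H}.\tag{12}$$
Take $M'=M^\star$, add (11), and use (5). ∎

**Lemma 4 (Decoupling inside an arbitrary forecast).** *Let $(P,\pi)$ be a random pair of a kernel and a Markov policy. Let $P'$ be an independent random kernel with $\mathrm{Cov}(P')\le C$. Both have finite support. Let $\bar\pi$ be the policy that draws an independent copy of $\pi$ and follows it. For all $\hat P$ and $\gamma>0$,*
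$$\mathbb E\,J(\pi,P)\le\mathbb E^{\bar\pi,\hat P}\Big[G+\frac\gamma2\,\mathbb E_PZ(P)+\frac\gamma2\,\mathbb E_{P'}Z(P')\Big]+\frac{12H^3C}\gamma.$$

*Proof.* If $\gamma<12H^2$, the last term exceeds $H$. So assume $\gamma\ge12H^2$, and fix $P'$.

Let $\delta$ and $\delta'$ be the row-wise $T$-distances of $P$ and $P'$ from $\hat P$. Define the substochastic kernel $\tilde P=\min\{\hat P,(1+1/H)P'\}$. By Lemma 6(b), each row loses mass at most $6H\delta'$. Its occupancies $\tilde d^\pi$ satisfy
$$\tilde d^\pi\le d^{\pi,\hat P}\qquad\text{and}\qquad\tilde d^\pi\le e\,d^{\pi,P'}.$$

Let $u_h(s)$ be the value of $\pi$ under $P$ minus its value under $\hat P$. Using $\mathrm{TV}\le\sqrt T$ and $u_{h+1}\le H$,
$$u_h(s)\le\sum_a\pi_h(a|s)\Big[H\sqrt{\delta_h(s,a)}+6H^2\delta_h'(s,a)+\langle\tilde P_h(\cdot|s,a),u_{h+1}\rangle\Big].$$
Unrolling gives
$$u_1(s_1)\le\sum_{h,s,a}\tilde d^\pi\big(H\sqrt\delta+6H^2\delta'\big).$$

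Put $\bar d=d^{\bar\pi,\hat P}$ and $d^{\max}=\max_\pi\tilde d^\pi$. At each $(h,s,a)$, Cauchy–Schwarz over $(P,\pi)$ gives
$$H\,\mathbb E\big[\tilde d^\pi\sqrt\delta\big]\le H\sqrt{d^{\max}\,\bar d\ \mathbb E\delta}\le\frac\gamma2\,\bar d\ \mathbb E\delta+\frac{H^2d^{\max}}{2\gamma}.$$
Also $\sum_{h,s,a}d^{\max}\le eHC$ and $6H^2\,\mathbb E[\tilde d^\pi]\,\delta'\le(\gamma/2)\,\bar d\,\delta'$. Sum these bounds and average over $P'$. ∎

**Lemma 5 (Coverability from approximate domination).** *Suppose $\|(P_h(\cdot|s,a)-C_0\mu_h)_+\|_1\le\theta$ for all $h,s,a$, where $\mu_h\in\Delta(\mathcal S)$ and $C_0\ge1$. Then*
$$\mathrm{Cov}(P)\le AC_0\sum_{j=0}^{H-1}(A\theta)^j.$$

*Proof.* Let $m_h(s)$ be the largest probability with which a policy reaches $s$ at step $h$. Then
$$m_{h+1}\le C_0\mu_h+\sum_{s,a}m_h(s)\big(P_h(\cdot|s,a)-C_0\mu_h\big)_+.$$
Hence $\|m_{h+1}\|_1\le C_0+A\theta\|m_h\|_1$, with $\|m_1\|_1=1$. Finally, $\mathrm{Cov}(P)=A\max_h\|m_h\|_1$. ∎

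### 8.3 Technical Lemmas

Part (c) below is a variant of the subadditivity of the Hellinger distance [15].

**Lemma 6 (Triangular discrimination).**

*(a) $T$ is continuous and jointly convex, and $\mathrm{TV}^2\le T\le\mathrm{KL}$.*

*(b) For $0<\epsilon\le1$, $\|(p-(1+\epsilon)q)_+\|_1\le6T(p,q)/\epsilon$.*

*(c) If $\mathbb P,\mathbb Q$ are laws of a finite sequence, with conditional laws $p_t,q_t$, then $T(\mathbb P,\mathbb Q)\le4\,\mathbb E_{\mathbb P}\sum_tT(p_t,q_t)$.*

Part (c) applies to stopped transcripts by padding them with a fixed symbol.

*Proof.* (a) The function $(x-y)^2/(x+y)$, set to zero at the origin, is continuous and convex on $[0,\infty)^2$. Cauchy–Schwarz gives $\mathrm{TV}^2\le T$. Since $(\sqrt p+\sqrt q)^2\le2(p+q)$, we have $T\le\sum(\sqrt p-\sqrt q)^2\le\mathrm{KL}$.

(b) Where $p>(1+\epsilon)q$, we have $(p-q)/(p+q)\ge\epsilon/3$. So $p-q\le(3/\epsilon)(p-q)^2/(p+q)$ there. Sum over these points.

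(c) Choose $\mathbb P$ or $\mathbb Q$ by a fair coin. Let $m_t$ be the posterior probability of $\mathbb Q$ after $t$ symbols. This is a martingale, and its final value has variance $T(\mathbb P,\mathbb Q)/4$. With $m=m_{t-1}$, the conditional variance of increment $t$ is
$$m^2(1-m)^2\sum\frac{(p_t-q_t)^2}{mq_t+(1-m)p_t}\le2(1-m)\,T(p_t,q_t),$$
because the denominator is at least $m(1-m)(p_t+q_t)$. The expectation of the right side is $\mathbb E_{\mathbb P}T(p_t,q_t)$. Sum over $t$. ∎

**Lemma 7 (Exponential weights).** *Let $\nu_1$ be uniform on $N$ points and $\nu_{k+1}\propto\nu_ke^{-\eta\ell_k}$, with $\ell_k\ge0$. For all $t$ and $i$,*
$$\sum_{k\le t}\big(\mathbb E_{\nu_k}\ell_k-\ell_k(i)\big)\le\frac{\log N}\eta+\frac\eta2\sum_{k\le t}\mathbb E_{\nu_k}\ell_k^2.$$

*Proof.* The logarithm of the $k$th normalizer is at most $-\eta\,\mathbb E_{\nu_k}\ell_k+\frac{\eta^2}2\mathbb E_{\nu_k}\ell_k^2$. Sum over $k$ and use $\nu_{t+1}(i)\le1$. ∎

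## References

1. A. Appel and V. Kosoy. Regret bounds for robust online decision making. arXiv:2504.06820, 2025.
2. B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. STOC, 2004.
3. S. Ben-David, D. Pál and S. Shalev-Shwartz. Agnostic online learning. COLT, 2009.
4. G. Blanc and G. Valiant. Adaptive and oblivious statistical adversaries are equivalent. STOC, 2025.
5. F. Chen and A. Rakhlin. Decision making in changing environments: robustness, query-based learning, and differential privacy. COLT, 2025.
6. I. Csiszár. I-divergence geometry of probability distributions and minimization problems. Annals of Probability, 1975.
7. S. Du, S. Kakade, R. Wang and L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? ICLR, 2020.
8. D. Foster, S. Kakade, J. Qian and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
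9. D. Foster, A. Rakhlin, A. Sekhari and K. Sridharan. On the complexity of adversarial decision making. NeurIPS, 2022.
10. D. Ghosh, G. Atia and Y. Wang. Online robust reinforcement learning with general function approximation. arXiv:2512.18957, 2025.
11. M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS, 2010.
12. Y. He, Z. Liu, W. Wang and P. Xu. Sample complexity of distributionally robust off-dynamics reinforcement learning with online interaction. ICML, 2025.
13. P. Huber and V. Strassen. Minimax tests and the Neyman–Pearson lemma for capacities. Annals of Statistics, 1973.
14. G. Iyengar. Robust dynamic programming. Mathematics of Operations Research, 2005.
15. T. S. Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. APPROX-RANDOM, 2009.
16. C. Jin, Q. Liu and S. Miryoosefi. Bellman Eluder dimension: new rich classes of RL problems, and sample-efficient algorithms. NeurIPS, 2021.
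17. C. Jin, Q. Liu and T. Yu. The power of exploiter: provable multi-agent RL in large state spaces. ICML, 2022.
18. S. H. Lim, H. Xu and S. Mannor. Reinforcement learning in robust Markov decision processes. NeurIPS, 2013.
19. J. Liu, H. Luo, L. Ratliff and Z. Zhang. Near-optimal √K-regret for online learning in uninformed Markov games. arXiv:2611.01649, 2026.
20. M. Lu, H. Zhong, T. Zhang and J. Blanchet. Distributionally robust reinforcement learning with interactive data collection: fundamental hardness and near-optimal algorithms. arXiv:2404.03578, 2024.
21. Z. Mhammedi, D. Foster and A. Rakhlin. The power of resets in online reinforcement learning. NeurIPS, 2024.
22. J. B. Rosen. Existence and uniqueness of equilibrium points for concave n-person games. Econometrica, 1965.
23. Y. Tian, Y. Wang, T. Yu and S. Sra. Online learning in unknown Markov games. ICML, 2021.
24. W. Wiesemann, D. Kuhn and B. Rustem. Robust Markov decision processes. Mathematics of Operations Research, 2013.
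25. T. Xie, D. Foster, Y. Bai, N. Jiang and S. Kakade. The role of coverage in online reinforcement learning. ICLR, 2023.
26. T. Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. SIAM Journal on Mathematics of Data Science, 2022.
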